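# The cost of normalized multipliers in hierarchy relaxations for robust equilibrium constrained polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuong, Yu, Eberhard, Li and Liu relax a robust equilibrium constrained polynomial problem by writing its equilibrium condition with Fritz John multipliers on the unit sphere, and then applying linear programming (LP) and bounded degree sum-of-squares (SOS) hierarchies. In this paper, we measure what this normalization costs. We construct problems in $2n$ variables, with quadratic constraints, bounded integer coefficients and a strongly monotone equilibrium map, on which these hierarchies need level $\Omega(2^n)$ to reach error $1/2$. So does the full moment-SOS hierarchy of the same system, whereas the LP hierarchy with unnormalized multipliers is exact at level two. We also study multiplication of the equilibrium map by a large constant $\kappa$, which leaves the problem unchanged. For a fixed problem satisfying the convergence assumptions and a fixed accuracy, level $O(\log\kappa)$ suffices. For a class of pricing problems, the bounded degree relaxations of growing level $o(\log\kappa)$ converge instead to the smaller of the true value and the value obtained by reversing the variational inequality. One additional valid inequality makes the convergence uniform in $\kappa$. Finally, for a two-variable electric vehicle pricing model and any fixed SOS degree, we find the error at level $k$ to within $O(k^{-1/2})$, uniformly in $\kappa\ge1$, and show that the first exact level has order $\kappa^{2/3}$.

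**Keywords** Global optimization · Equilibrium constraint · Fritz John multipliers · Bounded degree hierarchy · Degree lower bounds

## 1 Introduction

*Equilibrium constrained optimization problems* require some of their variables to solve a variational inequality parametrized by the others [15]. The usual way to solve them globally is to replace this inequality by a system with multipliers. Convergence theorems for polynomial relaxations need that system to be compact, but a correct bound on Karush–Kuhn–Tucker (KKT) multipliers is hard to verify, even for linear bilevel programs [11]. An alternative is to use Fritz John multipliers of norm one, for which no bound has to be supplied. This was done for convex bilevel programs by Jeyakumar, Lasserre, Li and Pham [10], and for robust equilibrium constrained programs by Chuong, Yu, Eberhard, Li and Liu [4].

**Robust equilibrium constrained polynomial programs.** The constraints in [4] are affine in uncertain vectors that range over polytopes. Enforcing them at the vertices gives the problem

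$$\min_{(x,y)\in\mathbb R^n\times\mathbb R^m}\big\{f(x,y)\ \big|\ p_i(x,y)\ge0,\ i=1,\dots,l,\ \ y\in Z(x),\ \ \langle\Gamma(x,y),z-y\rangle\ge0\ \ \forall z\in Z(x)\big\},\tag{REP}$$

where $Z(x):=\{z\in\mathbb R^m\mid q_j(x,z)\ge0,\ j=1,\dots,s\}$ and all data are polynomial.

**Normalized multipliers.** Replacing $\Gamma$ by $\kappa\Gamma$ with $\kappa>0$ does not change (REP). With $N:=\sum_{j=1}^s\lambda_j\nabla_yq_j$, the equilibrium condition for $\kappa\Gamma$ is expressed in [4] through $\lambda=(\lambda_0,\dots,\lambda_s)\ge0$ and the equations

$$H:=\kappa\lambda_0\Gamma-N=0,\qquad \lambda_jq_j=0\ \ (j=1,\dots,s),\qquad \|\lambda\|^2-1=0.\tag{1.1}$$

Four hierarchies are applied to this system: the LP hierarchy, and the bounded degree diagonally dominant (DSOS), scaled diagonally dominant (SDSOS) and SOS hierarchies of [3, 14]. Their asymptotic convergence is proved in [4], with no estimate of the level needed.

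Quantitative results are available for general polynomial programs. Heijmans-Kuryatnikova, Vera and Zuluaga [8] bound the level of the LP hierarchy by a power of the inverse accuracy that depends on a Łojasiewicz exponent. For the moment-SOS hierarchy [13], optimal worst-case rates were recently obtained in [2, 21]. These rates concern a fixed system of constraints, so they do not compare different formulations of one problem at a given accuracy. Closer to our question, Henrion, Le Franc and Magron [9] give a univariate family whose first exact moment-SOS order grows without bound as a parameter tends to zero. We know of no earlier lower bound, or matching upper bound, for the loss caused by the normalization in (1.1).

In this paper, we prove the following.

- For each fixed problem satisfying the assumptions of [4, Theorem 3.2] and each fixed accuracy, level $O(\log(2+\kappa))$ suffices. Adding the inequality $\langle\Gamma,N\rangle\ge0$ removes the dependence on $\kappa$ (Theorem 3.1).
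- The logarithm cannot be avoided in general, whatever the degree of the SOS term. For a class of pricing problems, we identify the limit of the relaxations when the level grows more slowly than $\log\kappa$ (Theorem 3.2).
- On an explicit family with bounded coefficients, the normalization raises the level needed for constant accuracy from at most $2$ to order $2^n$. The lower bound holds even when products of constraints carry SOS multipliers, and it is attained by the LP hierarchy (Theorem 3.3).
- For a two-variable linear model and a fixed SOS degree, the error follows an explicit entropy formula, and the first exact level has order $\kappa^{2/3}$ (Theorem 4.1).

The lower bounds have a common cause. The equations (1.1) have solutions at which $\lambda_0$ is very slightly negative, all other inequalities hold, and $(x,y)$ is far from feasible.

Several of our tools are classical. Bernstein expansions were used to analyze LP certificates in [5], and the dual functionals correspond to sampling without replacement [6]. Extremal properties of Chebyshev polynomials underlie the degree lower bounds of [1, 20]. Repeated squaring was used in [7, 18] to study the complexity of algebraic proofs.

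Section 2 contains the definitions and a cancellation lemma. Section 3 proves the general bounds and the exponential lower bound. Section 4 treats the electric vehicle model, and Section 5 concludes.

## 2 Preliminaries and a cancellation lemma

Let $K$ be the feasible set of (REP). Fix a number $R>1$, independent of $\kappa$, and put

$$W:=\{(x,y)\mid 0\le p_i\le R,\ \ 0\le q_j\le R\ \text{ for all }i,j\}.$$

**Assumption A.** Each set $Z(x)$ is convex, and $\emptyset\ne K\subset W$.

**Assumption B.** The polynomials $1,p_i,q_j$ generate the algebra $\mathbb R[x,y]$.

**Assumption C** (Mangasarian–Fromovitz qualification). Whenever $y\in Z(x)$, some $\omega\in\mathbb R^m$ satisfies $\langle\nabla_yq_j(x,y),\omega\rangle>0$ for all $j$ with $q_j(x,y)=0$.

These assumptions follow from those of [4, Theorem 3.2] when $R$ is chosen as in [4, (3.1)]. Assumption B makes $W$ compact.

Under Assumptions A and C, for $y\in Z(x)$ and $g\in\mathbb R^m$ one has (see [4, Proposition 2.3] and its proof)

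$$\langle g,z-y\rangle\ge0\ \ \forall z\in Z(x)\iff g=\sum_j\mu_j\nabla_yq_j\ \text{ for some }\mu\ge0\text{ with all }\mu_jq_j=0.\tag{2.1}$$

Let $K^-$ be the set of points of $W$ that satisfy the variational inequality with $-\Gamma$ in place of $\Gamma$. We write

$$\mathrm{val}^+:=\inf_Kf,\qquad \mathrm{val}^-:=\inf_{K^-}f.$$

**Relaxation problems.** The *inequality factors* are

$$p_i,\quad R-p_i,\quad q_j,\quad R-q_j,\quad \lambda_j,\quad R-\lambda_j,$$

including $\lambda_0$ and $R-\lambda_0$. The *factors* are these polynomials together with $\pm h$ and $1\pm h$, where $h$ runs over the scalar polynomials in (1.1). Let $S_k=S_k(\kappa)$ be the convex cone generated by the products of at most $k$ factors, including the empty product $1$. Then $S_aS_b\subset S_{a+b}$. For $k\ge1$, define

$$\mathrm{LP}_k(\kappa):=\sup\{t\mid f-t\in S_k\},\qquad \mathrm{SDP}^d_k(\kappa):=\sup\{t\mid f-t\in S_k+\mathbf{SOS}_d\}.$$

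Here $\mathbf{SOS}_d$ is the cone of SOS polynomials in $(x,y,\lambda)$ of degree at most $d$, and we allow $d=\infty$. For finite $d$, these are the values of the problems (LP1$_k$) and (SDP1$^d_k$) of [4] for the map $\kappa\Gamma$. The DSOS and SDSOS relaxations use subcones of $\mathbf{SOS}_d$, so their values lie between these two.

For comparison, let $\mathrm{PRE}_k(\kappa)$ be the supremum of all $t$ such that

$$f-t=\sigma_0+\sum_\pi\sigma_\pi\pi,\qquad \sigma_0\in\mathbf{SOS}_\infty,\quad \sigma_\pi\in\mathbf{SOS}_{2k},\tag{2.2}$$

where $\pi$ runs over the products of at most $k$ factors. This includes the order $k$ certificates of the moment-SOS hierarchy for the same system, and all its Schmüdgen-type certificates of degree at most $k$. By (2.1), every point of $K$ lifts to a point where all factors are nonnegative. Hence

$$\mathrm{LP}_k(\kappa)\le\mathrm{SDP}_k^d(\kappa)\le\mathrm{SDP}_k^\infty(\kappa)\le\mathrm{PRE}_k(\kappa)\le\mathrm{val}^+.\tag{2.3}$$

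The *unnormalized LP hierarchy* is obtained by setting $\lambda_0=1$ and dropping the sphere equation and the factors $R-\lambda_j$. Its values are also at most $\mathrm{val}^+$.

We use the representation theorem for Archimedean semirings in the following form.

**Lemma 2.1** (Krivine [12]; see [17, Theorem 5.4.4]) *Let $1,g_1,\dots,g_a$ generate a real polynomial algebra, let $R_i>0$, and let $g_j'$ and $h_r$ be finitely many further polynomials. Suppose that $F>0$ on the set where all $0\le g_i\le R_i$, $g'_j\ge0$ and $h_r=0$. Then $F$ is a nonnegative combination of products of the $g_i$, $R_i-g_i$ and $g_j'$, plus an element of the ideal generated by the $h_r$.*

Under Assumption B, we have two facts in which the level $a$ does not depend on $\kappa$.

**(F1)** A fixed polynomial that is positive on $W\times[0,R]^{s+1}$ belongs to some $S_a$. This is Lemma 2.1.

**(F2)** For each $D$, some $S_a$ contains all products $gh$ with $\deg g\le D$ and $h$ from (1.1). Indeed, $g$ is a real linear combination of products of boundedly many inequality factors, and both $h$ and $-h$ are factors.

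For a single variable $x$, let $B_k$ be the cone generated by the Bernstein polynomials

$$b_{k,j}(x):=\binom kj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{k-j},\qquad j=0,\dots,k.$$

Recall that $\sum_jb_{k,j}=1$, $\sum_j(2j/k-1)b_{k,j}=x$ and $B_k\subset B_{k+1}$. Put

$$I(\varepsilon):=\frac{1+\varepsilon}2\log(1+\varepsilon)+\frac{1-\varepsilon}2\log(1-\varepsilon),\qquad0\le\varepsilon\le1.$$

This function is convex, with $I'(\varepsilon)\ge\varepsilon$ and $\varepsilon^2/2\le I(\varepsilon)\le\varepsilon^2$. The standard binomial estimates [16, Ch. 10, §11] read

$$\sum_{j\le k(1-\varepsilon)/2}b_{k,j}(0)\le e^{-kI(\varepsilon)},\qquad b_{k,j}(0)\ge\frac{e^{-kI(1-2j/k)}}{\sqrt{2k}}\quad(0<j\le k/2).\tag{2.4}$$

The next lemma cancels a factor $U$ from a certificate for $UF$. Its cost is only logarithmic in the margin $\gamma$.

**Lemma 2.2** (Cancellation) *Let $\gamma>0$, $0<\varepsilon<1$ and $k\ge1$. Suppose that $U,\ V,\ UF-\gamma V\in S_a$, that $1\pm F\in S_b$, and that*

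$$2e^{-kI(\varepsilon)}\le k\gamma\varepsilon.$$

*Then $(U+V)(F+\varepsilon)\in S_{a+b(k+1)}$.*

*Proof* We first construct $\Psi\in B_k$ and a number $\beta\le\gamma\varepsilon$ such that

$$x+\varepsilon+\Psi\in B_k,\qquad \beta-x\Psi\in B_{k+1}.\tag{2.5}$$

Put $\tau:=(1+x)/2$, so that $x=\tau-(1-\tau)$. Let $T_j:=\max\{1-2j/k-\varepsilon,0\}$, and let $J$ be the last index with $T_J>0$. Define

$$T:=\sum_{j\le J}T_jb_{k,j},\qquad A:=\sum_{j\le J}b_{k,j}.$$

Then $x+\varepsilon+T\in B_k$. For $1\le j\le J+1$, the coefficient of $b_{k+1,j}$ in $xT$ is

$$\frac{j}{k+1}T_{j-1}-\frac{k+1-j}{k+1}T_j\le\frac j{k+1}(T_{j-1}-T_j)\le\frac2k\cdot\frac j{k+1},$$

because $T_j>0$ implies $j<k/2$. The other coefficients of $xT$ are nonpositive. Since $\tau A=\sum_{j=1}^{J+1}\frac j{k+1}b_{k+1,j}$ and $(1-\tau)A\in B_{k+1}$, we obtain $\frac2kA-xT\in B_{k+1}$.

Next write $A(0)-A=\sum_jc_j\tau^j(1-\tau)^{k-j}$. The $c_j$ are nonpositive for $j\le J$ and nonnegative for $j>J$. They sum to zero, as evaluation at $x=0$ shows. Their partial sums are therefore nonpositive, and

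$$A(0)-A=xQ,\qquad Q:=-\sum_{j<k}(c_0+\dots+c_j)\,\tau^j(1-\tau)^{k-1-j}\in B_{k-1}.$$

Now $\Psi:=T+\frac2kQ$ and $\beta:=\frac2kA(0)$ satisfy (2.5), and $\beta\le\gamma\varepsilon$ by (2.4).

The conclusion follows from the identity

$$\begin{aligned}(U+V)(F+\varepsilon)={}&V\big(F+\varepsilon+\Psi(F)\big)+\gamma^{-1}\Psi(F)\,(UF-\gamma V)\\&+\gamma^{-1}U\big(\beta-F\Psi(F)\big)+UF+(\varepsilon-\beta/\gamma)U,\end{aligned}$$

in which every term on the right belongs to $S_{a+b(k+1)}$. □

**Proposition 2.3** *Let $a\ge2$, $r\ge1$, $M\ge0$ and $0<\varepsilon\le1/2$. Suppose that*

$$M\lambda_0-\sum_{j=1}^s\lambda_j\in S_a,\qquad\lambda_0^rF\in S_a,\qquad1\pm2F\in S_b.$$

*Then $F+2\varepsilon\in S_{a+r+b(k+1)}$ whenever $k\ge2\varepsilon^{-2}\big(1+r\log(R^2(1+M))\big)$.*

*Proof* We have

$$R\sum_{j=0}^s\lambda_j-1=\sum_{j=0}^s\lambda_j(R-\lambda_j)+(\|\lambda\|^2-1)\in S_2.$$

Hence $\lambda_0/R-\delta\in S_a$ for $\delta:=1/(R^2(1+M))$. Put $U:=(\lambda_0/R)^r$ and $V:=1-U$. Factoring differences of $r$th powers shows that $V$ and $U-\delta^r$ belong to $S_{a+r}$. So does

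$$U(F+\varepsilon)-\varepsilon\delta^rV=UF+\varepsilon(U-\delta^r)+\varepsilon\delta^rU.$$

Moreover, $1\pm(F+\varepsilon)\in S_b$. Since $k\varepsilon^2\ge2$ and $e^{-kI(\varepsilon)}\le\delta^r$, Lemma 2.2 applies to $F+\varepsilon$ with $\gamma=\varepsilon\delta^r$. □

## 3 Level bounds for hierarchy relaxations

### 3.1 Relaxations with a rescaled equilibrium map

We begin with guarantees that hold for every problem satisfying our assumptions.

**Theorem 3.1** (Convergence under rescaling) *Let Assumptions A–C hold, and let $\varepsilon>0$. There is a constant $C$, depending on the problem, $R$ and $\varepsilon$, such that the following hold for all $\kappa>0$.*

(i) *If $k\ge C\log(2+\kappa)$, then $\mathrm{LP}_k(\kappa)\ge\mathrm{val}^+-\varepsilon$.*

(ii) *If $k\ge C$, then $\mathrm{LP}_k(\kappa)\ge\min\{\mathrm{val}^+,\mathrm{val}^-\}-\varepsilon$.*

(iii) *If $k\ge C$ and $\langle\Gamma,N\rangle$ is admitted as one more factor, then the LP value of level $k$ lies in $[\mathrm{val}^+-\varepsilon,\mathrm{val}^+]$. So does $\mathrm{PRE}_k(\kappa)$, without the additional factor.*

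*Proof* Throughout the proof, $a$ denotes a sufficiently large integer independent of $\kappa$.

(i) We first certify a bound on the multipliers. By Assumption C, at each point of $W$ there are $\omega\in\mathbb R^m$ and $c\in\mathbb R$ such that

$$A_j:=\langle\nabla_yq_j,\omega\rangle+cq_j>1\qquad(j=1,\dots,s).$$

These inequalities persist near that point and are affine in $(\omega,c)$. A partition of unity and the Weierstrass theorem therefore give polynomials $\omega(x,y)$ and $c(x,y)$ for which they hold on all of $W$. Choose $M>0$ with $M>\langle\Gamma,\omega\rangle$ on $W$. Then

$$\kappa M\lambda_0-\sum_{j=1}^s\lambda_j=\kappa\lambda_0\big(M-\langle\Gamma,\omega\rangle\big)+\sum_{j=1}^s\lambda_j(A_j-1)+\langle H,\omega\rangle-c\sum_{j=1}^s\lambda_jq_j.\tag{3.1}$$

By (F1) and (F2), this polynomial belongs to $S_a$. So does $\kappa M\lambda_0-\lambda_j$ for each $j\ge1$.

Now consider the following system in $(x,y,\mu)$, which does not involve $\kappa$:

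$$(x,y)\in W,\qquad0\le\mu_j\le M,\qquad\mu_jq_j=0,\qquad\Gamma-\sum_j\mu_j\nabla_yq_j=0.$$

By (2.1), the polynomial $F_0:=f-\mathrm{val}^++\varepsilon/2$ is positive on its solution set. Take a certificate for $F_0$ from Lemma 2.1, substitute $\mu_j=\lambda_j/(\kappa\lambda_0)$, and multiply by a fixed power $\lambda_0^r$ that clears the denominators of all terms.

Up to positive constants, the factors $\mu_j$ and $M-\mu_j$ become $\lambda_j$ and $\kappa M\lambda_0-\lambda_j$. The ideal terms become multiples of bounded degree of the polynomials in (1.1). Thus $\lambda_0^rF_0\in S_a$.

Choose $D\ge\varepsilon$ with $2|F_0|<D$ on $W$. By (F1), Proposition 2.3 applies to $F_0/D$, with the bound $\kappa M$ and the accuracy $\varepsilon/(4D)$. This proves (i).

(ii) Consider the system

$$\begin{gathered}(x,y)\in W,\qquad 0\le\lambda_0,\dots,\lambda_s\le R,\qquad \lambda_jq_j=0,\qquad\|\lambda\|^2=1,\\ \lambda_0\Gamma=0,\qquad\Gamma_iN_{i'}-\Gamma_{i'}N_i=0\quad(i,i'=1,\dots,m).\end{gathered}\tag{3.2}$$

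If $\Gamma=0$ at a solution, then $(x,y)\in K$. Otherwise $\lambda_0=0$, and Assumption C gives $N\ne0$. Then $\Gamma$ is a real multiple of $N$, so $(x,y)\in K\cup K^-$ by (2.1).

Hence $F_1:=f-\min\{\mathrm{val}^+,\mathrm{val}^-\}+\varepsilon/2$ is positive on the solutions of (3.2). For every $\kappa$,

$$\Gamma_iN_{i'}-\Gamma_{i'}N_i=\Gamma_{i'}H_i-\Gamma_iH_{i'}.$$

Lemma 2.1 and (F2) therefore give $F_1=\Sigma+\langle g,\lambda_0\Gamma\rangle$, where $g$ is a fixed polynomial vector and $\Sigma\in S_a(\kappa)$ for all $\kappa$. By (F1), $D+\langle g,N\rangle\in S_a$ for some $D>0$. Consequently,

$$F_1+D/\kappa=\Sigma+\kappa^{-1}\langle g,H\rangle+\kappa^{-1}\big(D+\langle g,N\rangle\big)\in S_a.$$

This proves (ii) for $\kappa\ge2D/\varepsilon$. Smaller values of $\kappa$ are covered by (i).

(iii) The identity

$$\langle\Gamma,N\rangle=\kappa\lambda_0\|\Gamma\|^2-\langle\Gamma,H\rangle\tag{3.3}$$

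shows that the new factor is nonnegative at all lifted feasible points. So the new LP value is at most $\mathrm{val}^+$.

If $\langle\Gamma,N\rangle\ge0$ is added to (3.2), then every solution has $(x,y)\in K$. The proof of (ii) now gives certificates of bounded level for $f-\mathrm{val}^++\varepsilon$. Substituting (3.3) in them and using (F2) gives certificates (2.2) of bounded level. □

We next show that the value $\mathrm{val}^-$ in part (ii) does occur. We consider problems in which the upper level sets prices and is able to make the lower level indifferent.

**Assumption D.** We have $n=m$ and $\Gamma(x,y)=x+\Phi(y)$. The polynomials $q_j$ do not depend on $x$, so that $Z(x)=Z$. Moreover, $0<p_i(-\Phi(y),y)<R$ for all $i$ and all $y\in Z$.

**Theorem 3.2** (Convergence to the reversed problem) *Let Assumptions A–D hold. For each $(\bar x,\bar y)\in K^-$ there is $C>1$ such that*

$$\mathrm{SDP}_k^\infty(\kappa)\le f(\bar x,\bar y)+C^k/\kappa\qquad\text{for all }k\ge1,\ \kappa>0.\tag{3.4}$$

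*Consequently, as $k\to\infty$ and $\kappa\to\infty$, both $\mathrm{LP}_k(\kappa)$ and $\mathrm{SDP}_k^\infty(\kappa)$ converge to*

$$\begin{cases}\min\{\mathrm{val}^+,\mathrm{val}^-\}&\text{if }k/\log\kappa\to0,\\ \mathrm{val}^+&\text{if }k/\log\kappa\to\infty.\end{cases}$$

*Proof* By (2.1), we can write $g:=-\Gamma(\bar x,\bar y)=\sum_j\mu_j\nabla q_j(\bar y)$ with $\mu\ge0$ and $\mu_jq_j(\bar y)=0$. If $\mu=0$, then $(\bar x,\bar y)\in K$ and (3.4) follows from (2.3). So let $\mu\ne0$. By (2.3) again, it suffices to treat large $\kappa$.

The equations (1.1) hold at both points

$$w^+:=\Big(-\Phi(\bar y)+\frac g\kappa,\ \bar y,\ \frac{(1,\mu)}{\sqrt{1+\|\mu\|^2}}\Big),\qquad w^-:=\Big(\bar x,\ \bar y,\ \frac{(-1/\kappa,\mu)}{\sqrt{\kappa^{-2}+\|\mu\|^2}}\Big).$$

By Assumption D, each factor either vanishes at both points or is bounded below at $w^+$ by a positive constant independent of large $\kappa$. At $w^-$ all factors are bounded. The only negative one is $\lambda_0$, and $|\lambda_0(w^-)|\le1/(\kappa\|\mu\|)$. Hence there is $C_1>1$ such that

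$$\pi(w^-)\ge-\kappa^{-1}C_1^k\,\pi(w^+)$$

for every product $\pi$ of at most $k$ factors. The same inequality is trivial for an SOS polynomial. If $f-t\in S_k+\mathbf{SOS}_\infty$, it follows that

$$f(\bar x,\bar y)-t\ge-\kappa^{-1}C_1^k\big(f(w^+)-t\big).$$

For $t\ge f(\bar x,\bar y)$, the last bracket is bounded above independently of $k$ and $\kappa$. This proves (3.4). The two limits follow from (2.3), (3.4) and Theorem 3.1(i), (ii). □

Thus the order $\log\kappa$ in Theorem 3.1(i) is optimal for every such problem with $\mathrm{val}^-<\mathrm{val}^+-\varepsilon$.

### 3.2 Relaxations with bounded coefficients

The loss in Theorem 3.2 can be avoided by scaling $\Gamma$ down or by using the certificates (2.2). We now give a family on which these certificates do not remove the loss, and neither does any scaling $\kappa\ge2^{-2^{n-3}}$.

For $n\ge3$ and $x,y\in\mathbb R^n$, let $f:=y_n-x_n$ and $\Gamma:=y-x$. Let the upper-level polynomials be $1\pm x_i$, $y_i$ and $1-y_i$ for $i=1,\dots,n$, and let

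$$q_1:=2y_1-1,\qquad q_i:=y_i-y_{i-1}^2\quad(1<i<n),\qquad q_n:=y_{n-1}y_n.\tag{EP$_n$}$$

Put $\delta_i:=2^{-2^{i-1}}$ and $\delta:=\delta_{n-1}$. The first $n-1$ lower-level constraints define a convex set on which $y_i\ge\delta_i$ for $i<n$. On that set, $q_n\ge0$ means $y_n\ge0$. So $Z$ is convex, and the equilibrium $y$ is the Euclidean projection of $x$ onto $Z$. The polynomial $q_n$ is not concave, which is permitted in [4].

On $Z$, the Jacobian of $(q_1,\dots,q_n)$ is triangular with positive diagonal. Assumptions A–C therefore hold for every $R\ge2$. Since $y_n=\max\{x_n,0\}$ on $K$, the optimal value is $0$. The trivial lower bound is $-1$, because $f+1=y_n+(1-x_n)\in S_1$.

**Theorem 3.3** (Exponential cost of normalization) *For (EP$_n$) with $n\ge3$ and $R\ge2$, the following hold.*

(i) *The unnormalized LP hierarchy is exact at level two, for every $\kappa>0$.*

(ii) *For all $k\ge1$ and $\kappa>0$,*

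$$\mathrm{PRE}_k(\kappa)\le-1+\frac{6\cdot2^{\,65k-2^{n-2}}}{\min\{1,\kappa\}}.$$

(iii) *There is an absolute constant $C$ such that $\mathrm{LP}_k(1)\ge-\varepsilon$ whenever $0<\varepsilon<1$ and $k\ge C\varepsilon^{-2}(2^n+\log R)$.*

*In particular, let $\kappa=1$ and $\log R=O(2^n)$, and fix $0<\varepsilon<1$. Then the least level with error at most $\varepsilon$ is $\Theta(2^n)$ for each hierarchy in (2.3).*

*Proof* (i) The last component of $H$ is $H_n=\kappa\lambda_0f-\lambda_ny_{n-1}$. For $\lambda_0=1$, this gives the certificate $\kappa f=\lambda_ny_{n-1}+H_n$.

(ii) Put $\kappa_-:=\min\{1,\kappa\}$, $\kappa_+:=\max\{1,\kappa\}$ and $\eta:=\delta/\kappa_-$. By (2.3), we may assume that $\eta\le1/4$.

For real $\xi$ and $\tau$, let $\zeta:=\tau/(2\kappa_+)$ and consider the surface

$$\begin{gathered}x_i=y_i=\delta_i\ \ (i<n-1),\qquad x_{n-1}=y_{n-1}=2\kappa\xi\zeta=\kappa_-\xi\tau,\\ x_n=-\xi(1-\zeta^2),\qquad y_n=0,\\ \lambda_0=\frac{2\zeta}{1+\zeta^2},\qquad\lambda_n=\frac{1-\zeta^2}{1+\zeta^2},\qquad\lambda_1=\dots=\lambda_{n-1}=0.\end{gathered}$$

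All equations (1.1) hold on this surface. For $(\xi,\tau)\in[1/2,1]^2$ we have $\delta\le y_{n-1}\le1$, and all factors are nonnegative. On this square, moreover, $f\le1$ and $\lambda_0\ge2/(5\kappa_+)$.

Let $w^-$ be the point with $(\xi,\tau)=(-1,-\eta)$. There $y_{n-1}=\delta$, all factors other than $\lambda_0$ are nonnegative, and

$$f(w^-)\le-1+\eta,\qquad\lambda_0(w^-)\ge-\eta/\kappa_+.$$

Take a certificate (2.2) with $t\ge-1$. On the surface, each of its products is zero or a product of at most $k$ inequality factors, which have degree at most two. Separating even and odd powers of the factor $\lambda_0$, we get

$$f-t=\Sigma_0+\lambda_0\Sigma_1$$

on the surface. Here $\deg\Sigma_1\le4k$, and both $\Sigma_0$ and $\Sigma_1$ are nonnegative on the square and at $w^-$. In particular, $0\le\Sigma_1\le5\kappa_+$ on the square.

The function $(1+\zeta^2)^{4k}\Sigma_1$ is a polynomial of degree at most $4k$ in $\xi$ and at most $16k$ in $\tau$. By Chebyshev's inequality [19], a real polynomial $g$ of degree at most $D$ satisfies

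$$|g(z)|\le(2|4z-3|)^D\max_{[1/2,1]}|g|\qquad(z\le1/2).$$

Applying this in each variable gives

$$\Sigma_1(w^-)\le5\kappa_+(5/4)^{4k}\,14^{4k}\,8^{16k}\le5\kappa_+2^{65k}.$$

Evaluating the certificate at $w^-$, we obtain $t\le-1+\eta+5\eta\,2^{65k}$, which proves (ii).

(iii) We have $y_1-\delta_1=q_1/2$ and, for $1<i<n$,

$$y_i-\delta_i=q_i+(y_{i-1}-\delta_{i-1})(y_{i-1}+\delta_{i-1}).$$

Hence $y_{n-1}-\delta\in S_{n-1}$. In (3.1), take $\kappa=1$, $c=0$, $\omega_i=3^i$ for $i<n$, $\omega_n=1/\delta$ and $M=2\sum_i\omega_i$. Then $M-\langle\Gamma,\omega\rangle\in S_1$, and

$$A_1=6,\qquad A_i=3^{i-1}\big(1+2(1-y_{i-1})\big)\ \ (1<i<n),\qquad A_n=y_{n-1}/\delta+3^{n-1}y_n.$$

Thus every $A_j-1$ belongs to $S_{n-1}$, and $M\lambda_0-\sum_{j\ge1}\lambda_j\in S_n$.

We also have $\lambda_0f\in S_2$, $1\pm f/2\in S_1$ and $\log(1+M)=O(2^n)$. Now apply Proposition 2.3 with $F=f/4$, $r=1$ and accuracy $\varepsilon/8$. □

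**Remark 3.4** The rule [4, (3.1)] allows $R=O(n)$ for (EP$_n$), so the last assertion of Theorem 3.3 applies to the relaxations as they are set up there. There is no conflict with Theorem 3.1(iii), whose constant depends on the problem.

## 4 Application to electric vehicle charging prices

In this section, we compute the effect of the normalization on a stylized model with one vehicle and one time slot.

**A pricing model.** An operator chooses $x\in[-1,1]$, and the price of a full charge then exceeds the user's valuation by $\kappa x$. Thus $\kappa$ reflects the monetary unit. The user chooses a fraction $y\in[0,1]$ of a full charge so as to minimize the net cost $\kappa xy$. The operator wants both a low price and a low load:

$$\min\big\{x+y\ \big|\ -1\le x\le1,\ \ y\in[0,1],\ \ \kappa x(z-y)\ge0\ \ \forall z\in[0,1]\big\}.\tag{EVP}$$

**Verifying assumptions.** Here $\Gamma=x$, the upper-level polynomials are $1\pm x$, and $q_1=y$, $q_2=1-y$. Assumptions A–D hold for every $R\ge2$, with $\mathrm{val}^+=0$ and $\mathrm{val}^-=-1$. The equations (1.1) read

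$$H=\kappa\lambda_0x-\lambda_1+\lambda_2=0,\qquad\lambda_1y=0,\qquad\lambda_2(1-y)=0,\qquad\|\lambda\|^2-1=0.$$

The unnormalized LP hierarchy is exact at level two, because for $\lambda_0=1$,

$$\kappa f=\kappa y(1+x)+\lambda_1(1-y)+(1-y)H-\lambda_2(1-y).$$

**Values of the relaxations.** Define

$$\Lambda:=\max\Big\{0,\ \log\frac{\kappa}{k^{3/2}}\Big\},\qquad E(k,\kappa):=\max\{\varepsilon\in[0,1]\mid kI(\varepsilon)\le\Lambda\}.$$

**Theorem 4.1** (Error and first exact level) *Fix $R\ge2$ and a finite degree $d$. Let $\mathrm{val}_k(\kappa)$ be the value of the LP relaxation of (EVP), or of its DSOS, SDSOS or SOS relaxation of degree $d$. There is $C=C(d,R)$ such that the following hold for all $\kappa\ge1$.*

(i) *For every $k\ge1$,*

$$\big|\mathrm{val}_k(\kappa)+E(k,\kappa)\big|\le C/\sqrt k.$$

(ii) *The hierarchy converges finitely, and its first exact level lies between $\kappa^{2/3}/C$ and $C\kappa^{2/3}$.*

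*Proof* Write $E=E(k,\kappa)$. By (2.3), it suffices to bound $\mathrm{LP}_k$ from below and $\mathrm{SDP}^d_k$ from above.

*Step 1: auxiliary certificates.* For polynomials in $(x,\lambda_0,\lambda_1)$, let $\equiv$ denote congruence modulo

$$\kappa\lambda_0x-\lambda_1\qquad\text{and}\qquad\lambda_0^2+\lambda_1^2-1.$$

Write $F\succeq F'$ if $F-F'$ is congruent to a nonnegative combination of products of inequality factors. After multiplication by $1-y$, the two quadrics above and their negatives belong to $S_2$. Also, the inequality factors are affine and span all affine polynomials. Hence a relation $F\succeq0$ whose terms have degree at most $a$ yields $(1-y)F\in S_{a+1}$.

Let $\ell\ge1$ be an integer. Put $\theta:=\lambda_0/R$, $\rho:=1-\theta$ and $G:=\sum_{i=0}^{\ell-1}\rho^i$, so that $\theta G=1-\rho^\ell$. Define

$$U:=\lambda_0^2+\lambda_1^2\theta G,\qquad V:=\lambda_1^2\rho^\ell,\qquad P:=\lambda_0\lambda_1+\lambda_1^3G/R.$$

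Then $U+V\equiv1$ and $\kappa Ux\equiv P$. Multiplying terms by suitable powers of $\theta+\rho=1$ and expanding gives

$$1\succeq\ell\theta\rho^\ell,\qquad G\succeq\ell\rho^\ell,\qquad1\succeq\tfrac12\ell^2\theta^2\rho^\ell,\qquad G\succeq\tfrac12\ell^2\theta\rho^\ell.$$

Consequently, with terms of degree at most $\ell+4$,

$$\ell V\equiv\ell\lambda_1^2\rho^\ell(\lambda_0^2+\lambda_1^2)\preceq R\lambda_0\lambda_1^2+\lambda_1^4G\preceq R^2P,\tag{4.1}$$

$$\tfrac12\ell^2\lambda_0\lambda_1\rho^\ell\equiv\tfrac12\ell^2(\lambda_0^3\lambda_1+\lambda_0\lambda_1^3)\rho^\ell\preceq R^2P.\tag{4.2}$$

*Step 2: finite convergence.* We have $x^2+1/\ell\in B_{\ell+1}$, since

$$x^2+\frac1\ell=\frac{\ell+1}{\ell}\sum_i\Big(\frac{2i}{\ell+1}-1\Big)^2b_{\ell+1,i}.$$

Together with (4.2), this gives

$$\kappa x\equiv\kappa Ux+\kappa Vx\equiv P+\kappa^2\lambda_0\lambda_1\rho^\ell x^2\succeq P-\frac{\kappa^2}\ell\lambda_0\lambda_1\rho^\ell\succeq\Big(1-\frac{2R^2\kappa^2}{\ell^3}\Big)P.$$

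All terms have degree at most $2\ell+3$. For $\ell=\lceil(2R^2\kappa^2)^{1/3}\rceil$, we conclude that

$$f=y(1+x)+(1-y)x\in S_{2\ell+4}.$$

This is the upper bound in (ii).

*Step 3: the lower bound on $\mathrm{LP}_k$.* Let $c_0:=\max\{7,\log(4R^2)\}$ and $\varepsilon:=E+c_0/\sqrt k$. We claim that $f+\varepsilon\in S_k$. This is clear if $\varepsilon\ge1$, so let $\varepsilon<1$. Then $kI(E)=\Lambda$ and $\sqrt k>c_0$.

Take $\ell:=\lceil\sqrt k/\varepsilon\rceil$ and $k':=k-\ell-6$. We have $\ell+6\le2\sqrt k/\varepsilon\le k/2$. Since $I(\varepsilon)-I(E)\ge(\varepsilon^2-E^2)/2$ and $I(\varepsilon)\le\varepsilon^2$,

$$k'I(\varepsilon)\ge\Lambda+(c_0/2-2)\,\varepsilon\sqrt k\ge\Lambda+c_0.$$

With $\gamma:=\ell/(R^2\kappa)$, it follows that

$$2e^{-k'I(\varepsilon)}\le\frac{k^{3/2}}{2R^2\kappa}\le k'\gamma\varepsilon.$$

By (4.1), $Ux\succeq\gamma V$. Apply Lemma 2.2 to $(1-y)U$, $(1-y)V$ and $F=x$, with $a=\ell+5$, $b=1$ and $k'$ in place of $k$. Since $U+V\equiv1$, we obtain $(1-y)(x+\varepsilon)\in S_k$. Adding $y(1+x+\varepsilon)$ proves the claim.

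*Step 4: a separating functional.* In Steps 4–6 we prove that $\mathrm{SDP}^d_k(\kappa)\le-E+C_d/\sqrt k$. Here $C_d$ denotes a constant that depends only on $d$ and may change from line to line. Since $\mathrm{SDP}^d_k(\kappa)\le0$, we may assume that

$$E\sqrt k\ge\max\{7,\sqrt{2d}\}.$$

Then $k\ge\max\{49,2d\}$ and $\Lambda>0$. Choose an integer $j$ such that

$$\varepsilon:=1-2j/k\in\big[E-6/\sqrt k,\ E-4/\sqrt k\big],$$

and put $\delta:=1/\kappa$ and $x_0:=k\delta=e^{-\Lambda}/\sqrt k$. Then $0<j<k/2$ and $x_0\le1/\sqrt k\le\varepsilon<1$.

For complex $x$ with $|x|>\delta$, consider the curve

$$y=\lambda_2=0,\qquad\lambda_1=(1+\delta^2/x^2)^{-1/2},\qquad\lambda_0=\delta\lambda_1/x,$$

with the principal square root. The equations (1.1) hold on it, and $f=x$. Its points are real for real $x$, and all factors are nonnegative for $\delta<x\le1$.

On this curve, each polynomial becomes a real Laurent series $\phi=\sum_a\phi_ax^a$ with finitely many positive powers. For $\varrho>\delta$, we use the submultiplicative norm $\|\phi\|_\varrho:=\sum_a|\phi_a|\varrho^a$.

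Substitute $x=(\zeta-1)/(\zeta+1)$ and put $\zeta_0:=(1+x_0)/(1-x_0)$. On the circle $|\zeta|=\zeta_0$ we have $|x|\ge x_0$, so we can define

$$L(\phi):=\binom kj^{-1}\frac1{2\pi\mathrm i}\oint_{|\zeta|=\zeta_0}(1+\zeta)^k\,\phi(x)\,\frac{d\zeta}{\zeta^{j+1}}.$$

Since $b_{k,i}=\binom ki\zeta^i(1+\zeta)^{-k}$, the number $L(b_{k,i})$ is $1$ for $i=j$ and $0$ otherwise. Hence $L\ge0$ on $B_k$, $L(1)=1$ and $L(x)=-\varepsilon$.

For negative powers, start from $1/x=1+2\sum_{r\ge1}\zeta^{-r}$. For $a\ge1$, it gives $x^{-a}=\sum_{r\ge0}c_{a,r}\zeta^{-r}$ with $c_{a,r}\ge0$. Writing $x^{-a}=x^{-1}x^{1-a}$ and evaluating the second series at $\zeta_0$, we get $c_{a,r}\zeta_0^{-r}\le2x_0^{1-a}$. With $c_{a,r}:=0$ for $r<0$, we obtain

$$0\le L(b_{k,i}x^{-a})=\binom ki\binom kj^{-1}c_{a,i-j}\le\eta\,b_{k,i}(x_0)\,x_0^{-a},\qquad\eta:=\frac{2x_0}{b_{k,j}(x_0)}.$$

Therefore, if $w\in B_k$ and $\phi$ contains only negative powers, then

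$$|L(w\phi)|\le\eta\,w(x_0)\,\|\phi\|_{x_0}.\tag{4.3}$$

To estimate $\eta$, note that $\log(1-z)\ge-2z$ on $[0,1/2]$, so

$$\frac{b_{k,j}(x_0)}{b_{k,j}(0)}=(1-x_0^2)^j(1-x_0)^{k\varepsilon}\ge e^{-1-2\varepsilon\sqrt k}.$$

Convexity of $I$ gives $kI(\varepsilon)\le\Lambda-4\varepsilon\sqrt k$. By (2.4),

$$\eta\le2\sqrt2\,\exp\big(kI(\varepsilon)-\Lambda+1+2\varepsilon\sqrt k\big)\le8e^{-2\varepsilon\sqrt k}\le\frac4{\varepsilon\sqrt k}.\tag{4.4}$$

*Step 5: products of factors.* On the curve, a nonzero product $\pi$ of at most $k$ factors has the form $w\,x^{-\alpha}\chi$. Here $w\in B_k$, $\alpha\ge0$, and $\chi$ is a product of at most $k$ series taken from

$$\lambda_1,\qquad1-\lambda_0/R,\qquad(R-\lambda_1)/(R-1).$$

As $\delta/x_0=1/k$, we have $\|\lambda_1-1\|_{x_0}\le k^{-2}$ and $\|\lambda_0\|_{x_0}\le2/k$. So each of the three series equals $1$ plus a series of negative powers with norm at most $1/k$. Thus

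$$\|\chi\|_{x_0}\le(1+1/k)^k\le3,\qquad\chi(x_0)\ge(1-1/k)^k\ge1/3.$$

The series $x^{-\alpha}\chi$ has no positive powers, and its constant term is nonnegative. Now (4.3) gives $L(\pi)\ge-9\eta\,\pi(x_0)$. Hence

$$L(\Sigma)\ge-9\eta\,\Sigma(x_0)\qquad\text{for all }\Sigma\in S_k.\tag{4.5}$$

*Step 6: the SOS term.* We need two estimates. The first is that every polynomial $\sigma$ of degree at most $d$ satisfies, on the curve,

$$\|\sigma\|_\varrho\le C_d\max_{\varrho/2\le x\le\varrho}|\sigma(x)|\qquad(\varrho\ge4\delta).\tag{4.6}$$

To prove it, put $r:=x/\lambda_1$ and $z:=(x+r)/2$. Then

$$x=z-\frac{\delta^2}{4z},\qquad r=z+\frac{\delta^2}{4z},\qquad\lambda_0=\frac\delta r,\qquad\lambda_1=\frac xr.$$

So $z^{2d}r^d\sigma$ is a polynomial in $z$ of degree at most $4d$.

On the annulus $\varrho/2\le|x|\le\varrho$ we have $|r/x-1|\le1/4$ and $|z/x-1|\le1/8$. Hence $|z^{2d}r^d|$ lies between $\varrho^{3d}/C_d$ and $C_d\varrho^{3d}$ there. As $x$ runs over $[\varrho/2,\varrho]$, the ratio $z/\varrho$ covers $[9/16,1]$, while $|z/\varrho|\le1$ on the circle $|x|=\varrho/2$. Equivalence of norms on polynomials of degree at most $4d$ now gives

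$$\max_{|x|=\varrho/2}|\sigma|\le C_d\max_{[\varrho/2,\varrho]}|\sigma|.$$

Cauchy's estimates on this circle, summed over the powers $a\le d$, prove (4.6).

The second estimate is

$$|L(x^a)-(-\varepsilon)^a|\le\frac{C_d\,\varepsilon^a}{k\varepsilon^2}\qquad(0\le a\le d).\tag{4.7}$$

To prove it, view $x^a$ as the expectation of $\xi_1\cdots\xi_a$, where $\xi_1,\dots,\xi_k$ are independent signs of mean $x$. Conditioning on the number of plus signs shows that $L(x^a)$ is the average of $\xi_1\cdots\xi_a$ over the sign vectors with exactly $j$ plus signs. Multiplying by $\sum_i\xi_i=-k\varepsilon$, we get

$$-k\varepsilon L(x^a)=aL(x^{a-1})+(k-a)L(x^{a+1})\qquad(1\le a<k).$$

So the numbers $\nu_a:=L(x^a)/(-\varepsilon)^a$ satisfy

$$\nu_0=\nu_1=1,\qquad\nu_{a+1}=\nu_a+\frac a{k-a}\big(\nu_a-\varepsilon^{-2}\nu_{a-1}\big).$$

Since $k\ge2d$ and $k\varepsilon^2\ge1$, induction gives (4.7).

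Now let $f-t=\sigma+\Sigma$ with $\sigma\in\mathbf{SOS}_d$ and $\Sigma\in S_k$. We claim that $t\le-\varepsilon+C_d/\sqrt k$, and we may assume that $t\ge-\varepsilon$. For $\delta<x\le\varepsilon$, both $\sigma$ and $\Sigma$ then lie in $[0,2\varepsilon]$. By (4.4) and (4.5), $L(\Sigma)\ge-72/\sqrt k$. By (4.6), both $\|\sigma\|_\varepsilon$ and $\|\sigma\|_{x_0}$ are at most $C_d\varepsilon$.

Split $\sigma=\sigma_++\sigma_-$ into nonnegative and negative powers of $x$. By (4.3) and (4.7),

$$|L(\sigma_+)-\sigma_+(-\varepsilon)|\le\frac{C_d\|\sigma\|_\varepsilon}{k\varepsilon^2},\qquad|L(\sigma_-)|\le\eta\|\sigma\|_{x_0},\qquad|\sigma_-(-\varepsilon)|\le\frac{x_0}\varepsilon\|\sigma\|_{x_0}.$$

Each right-hand side is at most $C_d/\sqrt k$. The point of the curve with $x=-\varepsilon$ is real, so $\sigma(-\varepsilon)\ge0$. Therefore

$$-\varepsilon-t=L(\sigma)+L(\Sigma)\ge-C_d/\sqrt k.$$

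This proves the claim. Together with Step 3, it proves (i).

*Step 7: the lower bound in (ii).* Let $C$ be the constant in (i), and suppose that $\mathrm{val}_k(\kappa)=0$. The relaxation is then also exact at level $k_1:=\max\{k,\lfloor C^2\rfloor+1\}$. By (i), $E(k_1,\kappa)\le C/\sqrt{k_1}<1$. Hence

$$\log(\kappa k_1^{-3/2})\le k_1I\big(E(k_1,\kappa)\big)\le C^2.$$

Since $k_1\le(C^2+1)k$, the level $k$ is at least a constant multiple of $\kappa^{2/3}$. □

**Remark 4.2** (Asymptotic and finite convergence)

(i) Fix $0<\varepsilon<1$, $R$ and $d$. As $\kappa\to\infty$, each of the four hierarchies first reaches error $\varepsilon$ on (EVP) at level $(1+o(1))\log\kappa/I(\varepsilon)$. On this model, the DSOS, SDSOS and SOS terms do not even improve the leading constant of the LP hierarchy.

(ii) Sufficient conditions for finite convergence are asked for in [4, Remark 3.6]. By Theorem 4.1(ii), no condition that covers (EVP) for all $\kappa$ can bound the exact level in terms of the dimensions, the degrees, $R$ and the feasible set alone.

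## 5 Conclusions and outlook

Normalized multipliers spare the modeller from supplying a bound on the KKT multipliers, but the size of that bound reappears in the level of the relaxation. For a fixed problem and accuracy, rescaling the equilibrium map by a large $\kappa$ costs at most order $\log\kappa$ levels, and pricing problems show that this is sharp. With quadratic constraints and bounded coefficients, the cost can be exponential in the dimension, even for the full moment-SOS hierarchy. The valid inequality $\langle\Gamma,N\rangle\ge0$ makes the convergence uniform in $\kappa$ for each fixed problem.

Two questions remain open. The lower-level set in Theorem 3.3 is convex but uses one nonconcave constraint, and we do not know whether an exponential separation occurs for a fixed lower-level set given by concave quadratics with bounded integer coefficients. Also, the constants in Theorems 3.1 and 3.2 are not explicit. It would be interesting to find the limit of the relaxations for general pricing problems when $k/\log\kappa$ tends to a positive constant, as Theorem 4.1 does for (EVP).
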